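# An uncoupled non-interior continuation method for $P_0$-NCP based on the SSPM-function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a method for the nonlinear complementarity problem with a $P_0$-function $f$ in which each coordinate $x_i$ is computed from the past values of $x_i$ and $f_i(x)$ alone. It uses no Jacobian, no line search and no exchange of data between coordinates, and it evaluates $f$ at $2n+1$ points per iteration. If $f$ is locally Lipschitz and the solution set is nonempty and bounded, the iterates approach that set from every starting point. If a solution is semistable and $f'$ is Lipschitz near it, they converge Q-quadratically. These hypotheses are weaker than those under which Fang proved global and quadratic convergence of a smoothing Newton method. The results are asymptotic and assume exact arithmetic.

*Keywords:* nonlinear complementarity, $P_0$-function, non-interior continuation method, uncoupled iteration, quadratic convergence

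*MSC 2020:* 90C33, 65K15, 90C56, 91A26

## 1. Introduction

Let $f\colon\mathbb R^n\to\mathbb R^n$ be a continuous $P_0$-function. The problem $P_0$-NCP$(f)$ asks for a vector $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^\top f(x)=0. \tag{1}$$

We denote its solution set by $\Theta$.

Smoothing and regularization Newton methods are standard tools for (1); see [14], [20], [23]. Fang [8] gave such a method based on a smoothing symmetric perturbed minimum function (SSPM-function). For continuously differentiable $f$ and nonempty bounded $\Theta$, Theorem 4.4 of [8] states that the iterates have accumulation points, all of which are solutions. Theorem 4.6 of [8] adds superlinear convergence when all generalized Jacobians of the reformulated system are nonsingular at the limit, and quadratic convergence when $f'$ is also Lipschitz. Other Newton-type methods converge rapidly under semistability [2] or under error bound conditions that admit nonisolated solutions [4], [5], [16].

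All these methods pool the information from the $n$ components. They solve a joint subproblem, and they choose their parameters from the whole residual. In an equilibrium model, however, $x_i$ may be the decision of an agent who observes only its own marginal cost $f_i(x)$. We call a method that respects this restriction *uncoupled*.

Much less is known about such methods. The usual global results for distributed gradient and best-response schemes assume monotonicity or a generalized diagonal dominance [15], [21], and the projection method can fail even for a $P$-matrix (Example 5.1). For general games, stationary uncoupled dynamics cannot guarantee convergence [13], although randomized search gives positive results for finite games [10].

In this paper we show that global and quadratic convergence for $P_0$-NCP do not require pooled information. Our algorithm has the following properties.

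- (i) It is deterministic and uncoupled, and it needs $2n+1$ values of $f$ per iteration.
- (ii) If $f$ is locally Lipschitz and $\Theta$ is nonempty and bounded, then the iterates are bounded and approach $\Theta$ from any starting point. No growth condition or knowledge of constants is needed. If $f$ is also monotone, $\Theta$ may be unbounded, and the iterates converge.
- (iii) If $f$ is in addition globally Lipschitz, the algorithm can be run so that all points at which $f$ is evaluated approach $\Theta$.
- (iv) Under (ii), if a solution is semistable and $f'$ is Lipschitz near it, convergence is Q-quadratic. Semistability is strictly weaker than the nonsingularity assumption of [8] and does not involve strict complementarity. If $f$ is affine and the solution is unique, it is reached in finitely many iterations.

To our knowledge, no uncoupled method was previously known to have property (ii) on the whole $P_0$ class, or to have the quadratic rate in (iv). We also show that neither the $P_0$ property nor the boundedness of $\Theta$ can be omitted from the first assertion of (ii), for any uncoupled method.

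The algorithm builds on two older ideas. The first is to move the coordinates at widely separated speeds. It is due to Fisher and Fuller [9] for linear systems and was developed for nonlinear markets by McFadden [18] and for learning in games by Leslie and Collins [17]. We use it, with one universal schedule, to follow a smoothing path whose limit may be singular.

The second idea is that one component of a linear recurrence determines the same component of its limit. It underlies the Shanks transformation [22], Wiedemann's algorithm [25] and finite-time consensus [24]. Related extrapolation methods for nonlinear equations converge quadratically under nondegeneracy assumptions on the extrapolation [11]. We avoid such assumptions by bounding the coefficients, a device used for vector extrapolation in [1], and by exploiting the symmetry of a Hankel matrix.

Section 2 collects the properties of the SSPM-function that we need. Section 3 states the algorithm, and Section 4 proves its convergence. Examples and conclusions follow in Sections 5 and 6.

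We write $N=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ is the Euclidean norm. We put $r(x)=\min\{x,f(x)\}$, taken componentwise, and $\operatorname{sgn}0=0$. Empty sums and maxima are zero.

## 2. Preliminaries and the SSPM-function

### 2.1. Preliminaries

**Definition 2.1.** The map $f$ is a *$P_0$-function* if for any $u\ne v$ some index $i$ satisfies $u_i\ne v_i$ and $(u_i-v_i)(f_i(u)-f_i(v))\ge0$.

Monotone maps are $P_0$-functions. Where a $P_0$-function is differentiable, all principal minors of its Jacobian are nonnegative [19].

**Definition 2.2.** A method is *uncoupled* if it can be run by $n$ agents as follows. In each round, agent $i$ chooses the $i$th coordinate of a point $u$ and is then told the number $f_i(u)$. Its choices, and the $i$th coordinates of the iterates, depend only on $n$, $i$, the round number, its own starting value and the numbers it has been told.

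**Definition 2.3** (cf. [2]). A solution $x^*$ is *semistable* if there is $\gamma>0$ such that $\|x-x^*\|\le\gamma\|r(x)\|$ for all $x$ near $x^*$.

### 2.2. The SSPM-function and its properties

The SSPM-function of [8] is

$$\varphi(\mu,a,b)=(1+2\mu)(a+b)-\sqrt{(a-b)^2+4\mu^2}.$$

Put $\Phi_i(\mu,x)=\varphi(\mu,x_i,f_i(x))$, so that $\Phi(0,x)=2r(x)$. For $\mu>0$, differentiation gives

$$2\mu\le\varphi'_a,\ \varphi'_b\le2+2\mu,\qquad |\varphi'_\mu|\le2|a+b|+2. \tag{2}$$

Consequently, for $\mu,\mu'\ge0$,

$$\|\Phi(\mu,x)-\Phi(\mu',x)\|\le2(1+\|x+f(x)\|)\,|\mu-\mu'|. \tag{3}$$

Moreover, any index $i$ supplied by Definition 2.1 satisfies

$$\operatorname{sgn}(u_i-v_i)\,[\Phi_i(\mu,u)-\Phi_i(\mu,v)]\ge2\mu|u_i-v_i|. \tag{4}$$

The next two lemmas adapt standard facts on regularized $P_0$ problems [7], [12]. We include their proofs for completeness.

**Lemma 2.4.** *Let $f$ be a continuous $P_0$-function.*

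(i) *For every $\mu>0$, $\Phi(\mu,\cdot)$ is a homeomorphism of $\mathbb R^n$ onto itself.*

(ii) *Let $U$ be a bounded open set that meets $\Theta$ and has no solution on its boundary. Then there is $\delta>0$ such that $0<\mu\le\delta$ and $\|\Phi(\mu,x)\|\le\delta$ imply $x\in U$. In particular, $\Theta\subset U$.*

*Proof.* (i) The map is injective by (4). To see that it is proper, let $\|u^l\|\to\infty$. Pass to a subsequence on which every coordinate is bounded or tends to $\pm\infty$, and obtain $v^l$ from $u^l$ by setting the unbounded coordinates to zero. Then $\{v^l\}$ is bounded, and (4) gives $\|\Phi(\mu,u^l)-\Phi(\mu,v^l)\|\to\infty$. Thus the map is proper, and its image is closed. By invariance of domain the map is open, so it is a homeomorphism onto $\mathbb R^n$.

(ii) Fix $x^*\in U\cap\Theta$ and $0<\delta_0<\min_{\partial U}\|\Phi(0,\cdot)\|$. By (3), for small $\mu>0$ the set $\{x:\|\Phi(\mu,x)\|\le\delta_0\}$ contains $x^*$ and misses $\partial U$. It is connected by (i), so it lies in $U$. Finally, every $x\in\Theta$ satisfies $\Phi(\mu,x)\to0$ as $\mu\downarrow0$, and hence belongs to $U$. ∎

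Given a starting point $x^1$, define

$$\eta=\Phi(1,x^1),\qquad H(\mu,x)=\Phi(\mu,x)-\mu\eta .$$

For $\mu>0$, let $x(\mu)$ be the unique zero of $H(\mu,\cdot)$. We call $x(\cdot)$ *the path*. It satisfies $x(1)=x^1$. It is continuous, by invariance of domain applied to $(\mu,x)\mapsto(\mu,H(\mu,x))$.

**Lemma 2.5.** *Let $f$ be a continuous $P_0$-function with $\Theta\ne\emptyset$. Suppose that $\Theta$ is bounded or $f$ is monotone. Then the path is bounded on $(0,1]$, $\|r(x(\mu))\|=O(\mu)$, and $\operatorname{dist}(x(\mu),\Theta)\to0$ as $\mu\downarrow0$. If $f$ is monotone, the path converges.*

*Proof.* If $\Theta$ is bounded, then the path is bounded by Lemma 2.4(ii) and continuity.

Now let $f$ be monotone and $x^*\in\Theta$. For $x=x(\mu)$ put

$$s=x+f(x),\qquad s^*=x^*+f(x^*),\qquad q_i=\sqrt{(x_i-f_i(x))^2+4\mu^2}.$$

Since $s_i^*=|x_i^*-f_i(x^*)|$, the triangle inequality in $\mathbb R^2$ and monotonicity give

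$$\|q-s^*\|_2^2\le\|(x-x^*)-(f(x)-f(x^*))\|_2^2+4n\mu^2\le\|s-s^*\|_2^2+4n\mu^2 .$$

The equation $H(\mu,x)=0$ reads $s-q=\mu(\eta-2s)$. Therefore

$$\mu(s-s^*)^\top(\eta-2s)=\|s-s^*\|_2^2-(s-s^*)^\top(q-s^*)\ge-2n\mu^2,$$

that is,

$$(s-s^*)^\top(2s-\eta)\le2n\mu. \tag{5}$$

Thus $s$ is bounded. So is $x$, because monotonicity gives $\|x-x^*\|_2\le\|s-s^*\|_2$.

In both cases (3) now yields $\|r(x(\mu))\|=O(\mu)$, so every accumulation point of the path as $\mu\downarrow0$ lies in $\Theta$. In the monotone case, let $x'$ and $x''$ be two such points, with corresponding vectors $s'$ and $s''$. By (5), $(s'-s'')^\top(2s'-\eta)\le0$ and $(s''-s')^\top(2s''-\eta)\le0$. Adding these gives $s'=s''$, and hence $x'=x''$. ∎

**Lemma 2.6.** *Let $f$ be a $P_0$-function with Lipschitz constant $L\ge1$ on $\mathbb R^n$. For $0<\mu\le1$ put $\sigma(\mu)=\mu^n/(4L)^{n-1}$. Then $H(\mu,\cdot)$ has Lipschitz constant $8L$, and for any $u\ne v$ there is an index $i$ with $u_i\ne v_i$ and*

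$$\operatorname{sgn}(u_i-v_i)\,[H_i(\mu,u)-H_i(\mu,v)]\ge\sigma(\mu)\|u-v\|. \tag{6}$$

*Proof.* The Lipschitz bound follows from (2).

Let $D_1\ge\dots\ge D_n$ be the numbers $|u_j-v_j|$ in decreasing order. Put $D_{n+1}=0$ and $\theta=\mu/(4L)$. Let $t$ be the first index with $D_{t+1}\le\theta D_t$. Then $D_t\ge\theta^{n-1}\|u-v\|$.

Let $w$ agree with $u$ in the $t$ coordinates with the largest differences, and with $v$ elsewhere. By (4) for the pair $w,v$, one of these $t$ coordinates, say $i$, satisfies

$$\operatorname{sgn}(u_i-v_i)[H_i(\mu,w)-H_i(\mu,v)]\ge2\mu D_t.$$

Since $w_i=u_i$, (2) gives $|H_i(\mu,u)-H_i(\mu,w)|\le4LD_{t+1}\le\mu D_t$. The left side of (6) is therefore at least $\mu D_t\ge\sigma(\mu)\|u-v\|$. ∎

## 3. The algorithm and its well-definedness

The algorithm maintains an auxiliary point $y$, called the *guide*, which follows the path. A *guide step* with parameters $(\mu,\varepsilon)$ is

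$$y_i^+=y_i-\varepsilon^{\,i}\operatorname{sgn}H_i(\mu,y),\qquad i\in N. \tag{7}$$

Here $\varepsilon^i$ is the $i$th power of $\varepsilon$. Iteration $k$ makes one guide step and records an *anchor* $(\nu_k,\hat y^k)$. Either of two schedules may be used.

**Schedule I.** The guide performs sweeps $m=2,3,\dots$ in succession. Sweep $m$ starts from $y=x^1$ and $\mu=1$, and uses $\varepsilon=m^{-4n^2}$. After each step, $\mu$ is lowered by $\varepsilon^{n+1}$. The sweep ends when $\mu=1/m$. The anchor is the final pair $(\mu,y)$ of the last completed sweep, or $(1,x^1)$ if there is none.

**Schedule II.** The guide starts from $y^1=x^1$ and is never restarted. The step from $y^k$ to $y^{k+1}$ uses $\varepsilon_k=k^{-1/(n+1)}$ and $\mu_k=\varepsilon_k^{1/(4n^2)}$. The anchor is $(\mu_k,y^k)$.

In both schedules, $\nu_k\to0$ and $\nu_k\le2\nu_{k+1}$.

**Algorithm 3.1** (An uncoupled continuation method).

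*Step 0.* Choose $x^1\in\mathbb R^n$, a schedule, and numbers $0<h_k\le1/k$. Set $k=1$.

*Step 1.* Make one guide step and record the anchor $(\nu_k,\hat y^k)$.

*Step 2.* For $i\in N$, define $\ell_i(x)=(1-\lambda_i)x_i+\lambda_if_i(x)$, where

$$\lambda_i=\begin{cases}1,&x_i^k-f_i(x^k)>\nu_k^{1/4},\\ 0,&f_i(x^k)-x_i^k>\nu_k^{1/4},\\ 1/2,&\text{otherwise.}\end{cases}$$

*Step 3.* With $x=x^k$ and $h=h_k$, compute

$$w^0=\ell(x),\qquad w^{j+1}=\frac{\ell(x+hw^j)-\ell(x)}{h},\quad j=0,\dots,2n-2. \tag{8}$$

*Step 4.* For each $i\in N$, form the vector $g=(w_i^{j-1})_{j=1}^n$ and the symmetric matrix $W=(w_i^{j+l-1})_{j,l=1}^n$. With $R=k$, let $c$ be the solution of least Euclidean norm of

$$\min\{\|g+Wc\|_2:\ \|c\|_2\le R\},\qquad\text{and put}\quad\Delta x_i=c^\top g. \tag{9}$$

*Step 5.* For each $i\in N$, let $x_i^{k+1}$ be the projection of $x_i^k+\Delta x_i$ onto $[\hat y_i^k-\sqrt{\nu_k},\ \hat y_i^k+\sqrt{\nu_k}]$. Increase $k$ by one and return to Step 1.

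**Remark 3.2.** The objects $g$, $W$ and $c$ in Step 4 depend on $i$, and $W$ may be singular. Different agents will generally obtain different vectors $c$. Nevertheless, Lemma 4.7 shows that their updates together approximate a Newton step.

**Theorem 3.3.** *Algorithm 3.1 is well-defined and uncoupled. Each iteration evaluates $f$ at $2n+1$ points.*

*Proof.* Sweep $m$ consists of $(1-1/m)m^{4n^2(n+1)}$ steps, which is a positive integer. The solution set of (9) is nonempty, compact and convex, so $c$ exists and is unique.

The numbers $\mu$, $\varepsilon$, $\nu_k$, $h_k$ and $R$ are fixed in advance. Agent $i$ computes $\eta_i$, $H_i$, $\lambda_i$ and $\ell_i$ from its own coordinate and its own observed value. It therefore knows $w_i^j$ when it must choose the $i$th coordinate of $x^k+h_kw^j$, and it can perform Steps 4 and 5 alone.

Steps 1, 2 and 3 use $1$, $1$ and $2n-1$ evaluations, respectively. The first guide evaluation also supplies $\eta$. ∎

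## 4. Convergence analysis

We first prove that the guide follows the path, which gives global convergence. We then analyze Steps 2–4 near a solution.

**Assumption 4.1.** The map $f$ is a locally Lipschitz $P_0$-function. If Schedule II is used, $f$ is Lipschitz on $\mathbb R^n$.

For $0\le i\le n$, let $P^i(\mu,y)$ be the point $u$ determined by

$$H_j(\mu,u)=0\quad(j\le i),\qquad u_j=y_j\quad(j>i).$$

With the last $n-i$ variables fixed, the first $i$ components of $f$ form a $P_0$-function on $\mathbb R^i$. Hence $P^i(\mu,y)$ exists and is unique by Lemma 2.4(i). Note that $P^0(\mu,y)=y$ and $P^n(\mu,y)=x(\mu)$. Define

$$d_i=d_i(\mu,y)=y_i-P^i_i(\mu,y),\qquad i\in N.$$

**Lemma 4.2.** *Let $f$ be as in Lemma 2.6, let $\mu,\mu'\in(0,1]$, and put $\kappa(\mu)=8L/\sigma(\mu)=2(4L/\mu)^n$. Then:*

(i) $\|P^i(\mu,y)-P^i(\mu,y')\|\le\kappa(\mu)\max_{j>i}|y_j-y_j'|$.

(ii) $\|y-P^i(\mu,y)\|\le\kappa(\mu)\sum_{j\le i}|d_j|$.

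(iii) *If $|d_i|>\kappa(\mu)^2\sum_{j<i}|d_j|$, then $\operatorname{sgn}H_i(\mu,y)=\operatorname{sgn}d_i$.*

(iv) *For a constant $C$ depending only on $L$, $f(0)$ and $\eta$,*

$$\|P^i(\mu,y)-P^i(\mu',y)\|\le C\kappa(\mu)\kappa(\mu')\Big(1+\max_{j>i}|y_j|\Big)|\mu-\mu'|.$$

*Proof.* If $u$ and $v$ agree in all coordinates $j>i$, then (6) gives

$$\sigma(\mu)\|u-v\|\le\max_{j\le i}|H_j(\mu,u)-H_j(\mu,v)|. \tag{10}$$

(i) Put $u=P^i(\mu,y)$, $u'=P^i(\mu,y')$ and $D=\max_{j>i}|y_j-y_j'|$. Let $w$ take its first $i$ coordinates from $u$ and the others from $y'$. Then $\|w-u\|=D$, so $|H_j(\mu,w)|\le8LD$ for $j\le i$. By (10), $\|w-u'\|\le\kappa(\mu)D$. The claim follows because $\|u-u'\|=\max\{\|w-u'\|,D\}$.

(ii) We suppress $\mu$. Since $P^j(y)=P^{j-1}(P^j(y))$, part (i) gives $\|P^{j-1}(y)-P^j(y)\|\le\kappa|d_j|$. Sum over $j\le i$.

(iii) The points $P^{i-1}(y)$ and $P^i(y)$ agree beyond coordinate $i$, and their $i$th coordinates differ by $d_i\ne0$. For $j<i$, the function $H_j$ vanishes at both. The index in (6) must therefore be $i$, and

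$$\operatorname{sgn}(d_i)\,H_i(\mu,P^{i-1}(y))\ge\sigma|d_i|.$$

By (ii), replacing $P^{i-1}(y)$ by $y$ changes $H_i$ by at most

$$8L\kappa\sum_{j<i}|d_j|=\sigma\kappa^2\sum_{j<i}|d_j|<\sigma|d_i|.$$

(iv) Let $u'=P^i(\mu',y)$. By (10), (3) and $1/\sigma\le\kappa$,

$$\|P^i(\mu,y)-u'\|\le\kappa(\mu)\|H(\mu,u')-H(\mu',u')\|\le C_1\kappa(\mu)(1+\|u'\|)|\mu-\mu'|.$$

Also, (10) gives $\|P^i(\mu',0)\|\le\kappa(\mu')\|H(\mu',0)\|\le C_2\kappa(\mu')$. Hence $\|u'\|\le\kappa(\mu')(C_2+\max_{j>i}|y_j|)$ by (i). The constants $C_1$ and $C_2$ depend only on $L$, $f(0)$ and $\eta$. ∎

**Lemma 4.3.** *Let Assumption 4.1 hold, and let the path be bounded on $(0,1]$. Then the guide points are bounded and*

$$\|\hat y^k-x(\nu_k)\|=O(\nu_k). \tag{11}$$

*Proof.* Assume first that $f$ has Lipschitz constant $L\ge1$ on $\mathbb R^n$.

*One guide step.* Consider a step from $(\mu,y)$ to $(\mu^+,y^+)$ with parameter $\varepsilon$. In both schedules,

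$$0\le\mu-\mu^+\le\varepsilon^{n+1},\qquad\mu^+\ge\tfrac12\varepsilon^{1/(4n^2)},\qquad|y_j|\le\|x^1\|+(n+1)\varepsilon^{j-n-1}. \tag{12}$$

For Schedule I, the last bound holds because a sweep has at most $\varepsilon^{-n-1}$ steps. For Schedule II, it follows from $\sum_{l<k}l^{-j/(n+1)}\le(n+1)k^{1-j/(n+1)}$.

Both $\kappa(\mu)$ and $\kappa(\mu^+)$ are at most

$$K=K(\varepsilon)=2(8L)^n\varepsilon^{-1/(4n)}.$$

By (12), $1+\max_{j>i}|y_j|=O(\varepsilon^{i-n})$. Thus Lemma 4.2(i) and (iv) give

$$\|P^i(\mu^+,y^+)-P^i(\mu,y)\|=O(K^2\varepsilon^{i+1}).$$

Since $K^2\varepsilon\to0$, this quantity is at most $\varepsilon^i/2$ for all $i$ once $\varepsilon$ is small. From now on we consider only such $\varepsilon$.

Write $d_i^+=d_i(\mu^+,y^+)$. If $|d_i|>K^2\sum_{j<i}|d_j|$, then (7) and Lemma 4.2(iii) give

$$|d_i^+|\le\big||d_i|-\varepsilon^i\big|+\varepsilon^i/2.$$

Otherwise, $|d_i^+|\le K^2\sum_{j<i}|d_j|+3\varepsilon^i/2$. In either case,

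$$|d_i^+|\le\max\Big\{|d_i|-\varepsilon^i/2,\ \ K^2\sum_{j<i}|d_j|+2\varepsilon\Big\}.$$

Define $t_i=t_i(\varepsilon)=3\varepsilon(4K^2)^{i-1}$. We have $2\varepsilon=\frac23t_1$. For $i\ge2$ we have $K^2\sum_{j<i}t_j\le t_i/3$ and $2\varepsilon\le t_i/6$. Hence

$$|d_j|\le t_j\ \text{ for all }j<i\quad\Longrightarrow\quad|d_i^+|\le\max\{|d_i|-\varepsilon^i/2,\ \tfrac23t_i\}. \tag{13}$$

Furthermore, whenever $|d_i|\le t_i$ for all $i$, Lemma 4.2(ii) gives

$$\|y-x(\mu)\|=O(K^{2n-1}\varepsilon)=O(\varepsilon^{1/2}). \tag{14}$$

*Schedule I.* Each sweep starts with all $d_i=0$, because $H(1,x^1)=0$. By (13), the bounds $|d_i|\le t_i$ persist throughout every sufficiently late sweep. So (14) holds at all points of such a sweep, including its last one.

*Schedule II.* We show by induction on $i$ that $|d_i(\mu_k,y^k)|\le t_i(\varepsilon_k)$ for all large $k$. The number $t_i(\varepsilon_k)$ is a constant times a negative power of $k$. Hence, for large $k$,

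$$t_i(\varepsilon_{k+1})\ge\tfrac23t_i(\varepsilon_k),\qquad t_i(\varepsilon_k)-t_i(\varepsilon_{k+1})\le1/k\le\varepsilon_k^i/4.$$

Put $E_k=\max\{0,\ |d_i(\mu_k,y^k)|-t_i(\varepsilon_k)\}$. The induction hypothesis and (13) give

$$E_{k+1}\le\max\{0,\ E_k-\varepsilon_k^i/4\}$$

for large $k$. Since $\sum_k\varepsilon_k^i=\infty$, we obtain $E_k=0$ eventually. Thus (14) holds for all large $k$.

In both schedules, the value of $\varepsilon$ associated with the anchor is $\nu_k^{4n^2}$. So (14) proves the lemma for globally Lipschitz $f$.

*Locally Lipschitz $f$ with Schedule I.* Choose a closed cube $B$ containing all points within distance $1$ of $\{x(\mu):0<\mu\le1\}$. Let $\Pi$ be the componentwise projection onto $B$, and put $\tilde f=f\circ\Pi$. This map is globally Lipschitz.

It is also a $P_0$-function. Indeed, if $\Pi u\ne\Pi v$, an index that works for $f$ at $\Pi u,\Pi v$ works for $\tilde f$ at $u,v$. If $\Pi u=\Pi v$, any index with $u_i\ne v_i$ works.

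The maps $f$ and $\tilde f$ agree on $B$, so they have the same $\eta$ and, by uniqueness, the same path on $(0,1]$. By (14), every sufficiently late sweep for $\tilde f$ stays in $B$. It therefore coincides with the corresponding sweep for $f$, and the conclusion follows. ∎

**Theorem 4.4** (Global convergence). *Let Assumption 4.1 hold and let $\Theta\ne\emptyset$. Suppose that $\Theta$ is bounded or $f$ is monotone. Then, for every starting point, Algorithm 3.1 has the following properties.*

(i) *The sequence $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,\Theta)\to0$.*

(ii) *If $f$ is monotone or semialgebraic, the whole sequence converges to a solution.*

(iii) *The points at which $f$ is evaluated form a bounded sequence. Under Schedule II, their distance to $\Theta$ tends to zero.*

*Proof.* The path is bounded by Lemma 2.5. Lemma 4.3 and Step 5 give

$$\|x^{k+1}-x(\nu_k)\|=O(\sqrt{\nu_k}). \tag{15}$$

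Together with Lemma 2.5, this proves (i) and the monotone case of (ii). If $f$ is semialgebraic, then so is the path. A bounded semialgebraic function on $(0,1]$ has a limit at zero, which completes (ii).

For (iii), the maps $\ell$ of Step 2 have a common Lipschitz constant $L'$ on a cube containing the unit balls around all iterates. The vectors $w^0$ are bounded and $h_k\to0$. Induction in (8) gives $\|w^j\|\le(L')^j\|w^0\|$ for large $k$. The evaluation points of Step 3 are therefore within $O(h_k)$ of $x^k$. The guide points are bounded by Lemma 4.3, and under Schedule II they approach $\Theta$ by (11). ∎

For the rate of convergence we use the following condition.

**Assumption 4.5.** There is a semistable solution $x^*$, and $f$ is continuously differentiable near $x^*$.

The local theorem of [8] assumes instead that every element of the Clarke generalized Jacobian of $G(\mu,x)=(e^\mu-1,\Phi(\mu,x))$ at $(0,x^*)$ is nonsingular. In that case $G$ has a Lipschitz local inverse, by Clarke's inverse function theorem [3]. Since $G(0,x)=(0,2r(x))$, semistability follows. Example 5.2 shows that the converse is false.

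Define

$$\alpha=\{i:x_i^*>0\},\qquad\beta=\{i:x_i^*=f_i(x^*)=0\}.$$

Let $\ell^*$ be the map of Step 2 with $\lambda_i=1$ on $\alpha$, $\lambda_i=1/2$ on $\beta$, and $\lambda_i=0$ elsewhere. Clearly $\ell^*(x^*)=0$.

**Lemma 4.6.** *Under Assumptions 4.1 and 4.5, $\Theta=\{x^*\}$ and the matrix $V=(\ell^*)'(x^*)$ is nonsingular.*

*Proof.* A semistable solution is isolated. Hence Lemma 2.4(ii) applies to every sufficiently small open ball around $x^*$, and $\Theta=\{x^*\}$.

For $\alpha\subset J\subset\alpha\cup\beta$, let $V_J$ have the rows of $f'(x^*)$ in the positions $J$ and the rows of the identity elsewhere. Its determinant is a principal minor of $f'(x^*)$, or $1$ if $J=\emptyset$, so it is nonnegative. By multilinearity in the rows,

$$\det V=2^{-|\beta|}\sum_J\det V_J.$$

Suppose that $V$ is singular. Then every $V_J$ is singular, and we can choose a vector $w$ outside the union of their ranges.

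For $t>0$, let $u(t)$ solve $\Phi(t^2,u)=2tw$. By Lemma 2.4, this point exists and $u(t)\to x^*$ as $t\downarrow0$. By (3), $r(u(t))=tw+O(t^2)$. Semistability then gives $\|u(t)-x^*\|=O(t)$.

For small $t$, the set $J(t)=\{i:f_i(u(t))<u_i(t)\}$ lies between $\alpha$ and $\alpha\cup\beta$, and

$$r(u(t))=V_{J(t)}(u(t)-x^*)+o(t).$$

Choose a sequence $t\downarrow0$ along which $J(t)=J$ is constant and $(u(t)-x^*)/t$ converges to some $v$. Then $w=V_Jv$, a contradiction. ∎

Fix a closed ball $B^*$ around $x^*$ on which $f$ is continuously differentiable, and put

$$\omega(t)=\sup\{\|f'(u)-f'(v)\|:\ u,v\in B^*,\ \|u-v\|\le t\}.$$

**Lemma 4.7.** *Under Assumptions 4.1 and 4.5, there is $C\ge1$ with the following property. Let $e=\|x-x^*\|$ be sufficiently small, $0<h\le1$ and $R\ge C$. Compute $\Delta x$ from (8) and (9) with $\ell=\ell^*$. Then*

$$\|x+\Delta x-x^*\|\le Ce\,[\,\omega(e)+R\,\omega(Che)\,]. \tag{16}$$

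*Proof.* All constants below are independent of $x$, $h$ and $R$. Put $A=\ell'(x)$. By Lemma 4.6, $A$ and $A^{-1}$ are uniformly bounded for $x$ near $x^*$. Define $\bar c\in\mathbb R^n$ by

$$\frac{\det(A-tI)}{\det A}=1+\sum_{j=1}^n\bar c_jt^j.$$

The vector $\bar c$ is uniformly bounded, so it is feasible in (9) when $C$ is large enough. The Cayley–Hamilton theorem gives

$$I+\sum_{j=1}^n\bar c_jA^j=0,\qquad\sum_{j=1}^n\bar c_jA^{j-1}=-A^{-1}. \tag{17}$$

Since $\ell(x^*)=0$ and $\ell$ is Lipschitz on $B^*$, induction in (8) shows that $\|w^j\|\le C_1e$ for $j\le2n-1$, and that all evaluation points lie in $B^*$ when $e$ is small. Put $\delta=e\,\omega(C_1he)$. The integral mean value formula gives

$$\|w^{j+1}-Aw^j\|\le\omega(h\|w^j\|)\,\|w^j\|\le C_1\delta.$$

Hence $w^j=A^jw^0+O(\delta)$ for $j\le2n-1$.

Fix $i$, and let $g$, $W$, $c$ be as in Step 4. The $j$th entry of $g+W\bar c$ is $w_i^{j-1}+\sum_l\bar c_lw_i^{j-1+l}$. Thus (17) yields

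$$\|g+W\bar c\|_2=O(\delta),\qquad\bar c^\top g=-(A^{-1}\ell(x))_i+O(\delta). \tag{18}$$

Because $W$ is symmetric,

$$c^\top g-\bar c^\top g=c^\top(g+W\bar c)-\bar c^\top(g+Wc).$$

Both $c$ and $\bar c$ have Euclidean norm at most $R$, and $\|g+Wc\|_2\le\|g+W\bar c\|_2$ by optimality. Therefore

$$|c^\top g-\bar c^\top g|\le2R\,\|g+W\bar c\|_2=O(R\delta).$$

This holds for every $i$. With (18), it gives

$$\Delta x=-A^{-1}\ell(x)+O(R\delta).$$

Finally, $\|\ell(x)-A(x-x^*)\|\le e\,\omega(e)$, so $x-A^{-1}\ell(x)-x^*=O(e\,\omega(e))$. The last two estimates prove (16). ∎

**Theorem 4.8** (Local convergence). *Let Assumptions 4.1 and 4.5 hold. Then, from every starting point, the sequence generated by Algorithm 3.1 converges to $x^*$. Moreover:*

(i) *If $f'$ is Lipschitz near $x^*$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

(ii) *If $k\,\omega(h_k)\to0$, then $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

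(iii) *If $f$ is affine, then $x^k=x^*$ for all large $k$. For affine $f$, Assumption 4.5 holds whenever (1) has exactly one solution.*

*Proof.* By Lemma 4.6, $\Theta=\{x^*\}$, so $x^k\to x^*$ by Theorem 4.4. Lemma 2.5 and semistability give $\|x(\mu)-x^*\|=O(\mu)$. Put $e_k=\|x^k-x^*\|$. From (11), (15) and $\nu_{k-1}\le2\nu_k$, we obtain

$$\|\hat y^k-x^*\|=O(\nu_k),\qquad e_k=O(\sqrt{\nu_k}). \tag{19}$$

The threshold in Step 2 now identifies the index sets, in the manner of [6]. For $i\in\beta$, (19) gives $|x_i^k-f_i(x^k)|=O(\sqrt{\nu_k})$, which is eventually below $\nu_k^{1/4}$. For $i\in\alpha$, the difference $x_i^k-f_i(x^k)$ has a positive limit. For the remaining indices it has a negative limit. Hence $\ell=\ell^*$ for all large $k$.

By (19), the $i$th interval in Step 5 contains $x_i^*$ for all large $k$. The projection then cannot increase the distance to $x^*$. Lemma 4.7 therefore gives

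$$e_{k+1}\le Ce_k\,[\,\omega(e_k)+k\,\omega(Ch_ke_k)\,] \tag{20}$$

for all large $k$.

In case (i), choose $B^*$ so small that $\omega(t)=O(t)$. Since $kh_k\le1$, (20) gives $e_{k+1}=O(e_k^2)$.

In case (ii), $Ce_k\le1$ eventually, so the bracket in (20) tends to zero.

In case (iii), $\omega\equiv0$, so $e_{k+1}=0$ for large $k$. For the last assertion, let $f$ be affine with $\Theta=\{x^*\}$. Near $v=0$, the map $v\mapsto r(x^*+v)$ agrees with a continuous positively homogeneous map whose only zero is the origin. The norm of that map has a positive minimum on the unit sphere, which proves semistability. ∎

**Remark 4.9.** Parts (i) and (iii) hold for every admissible sequence $\{h_k\}$. The condition in (ii) holds with $h_k=2^{-k}$ whenever $f'$ is Hölder continuous near $x^*$. For merely continuous $f'$, it requires a choice of $\{h_k\}$ suited to $\omega$. The superlinear statement in [8], which uses exact Jacobians, has no such requirement.

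## 5. Examples

The first two examples compare our hypotheses with earlier ones. The third shows limits that apply to every uncoupled method.

**Example 5.1.** Let $S$ be the cyclic shift on $\mathbb R^3$, and put $M=I+3S$, $x^*=(1,1,1)^\top$ and $f(x)=M(x-x^*)$. The principal minors of $M$ equal $1$ or $28$, so $M$ is a $P$-matrix and $x^*$ is the unique solution. Two eigenvalues of $M$ have real part $-1/2$. Hence $x^*$ is an unstable fixed point of the projection iteration $x\mapsto\max\{0,x-tf(x)\}$ for every $t>0$. By Theorem 4.8(iii), Algorithm 3.1 reaches $x^*$ in finitely many iterations.

**Example 5.2.** Let $f(x)=(x_1+x_2,\ x_1+x_2)^\top$. This map is monotone and $\Theta=\{0\}$, so Assumption 4.5 holds. At $x=-t(1,1)^\top$ with $t>0$, we have $f(x)<x$. The map $G$ is therefore differentiable at $(0,x)$, and its Jacobian is block triangular with the singular diagonal block $2f'(x)$. Letting $t\downarrow0$ produces a singular element of $\partial G(0,0)$. Thus the nonsingularity assumption of [8] fails.

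**Example 5.3.** Consider the following two pairs of problems in $\mathbb R^2$.

(a) Let $f^\pm(x)=(0,\ \pm(x_1-2)-1)^\top$. Both maps are $P_0$-functions with nonempty unbounded solution sets. Every solution for $f^+$ has $x_1\ge3$, and every solution for $f^-$ has $x_1\le1$.

(b) Let $f^\pm(x)=(1-x_1,\ \pm(2x_1-1))^\top$. These maps are not $P_0$-functions. Their unique solutions are $(1,0)^\top$ and $(0,0)^\top$, respectively, and both are semistable.

Within each pair, $f_1^+=f_1^-$ depends only on $x_1$. Any uncoupled method, started from a given point, thus produces the same sequence $\{x_1^k\}$ on both problems. It cannot achieve $\operatorname{dist}(x^k,\Theta)\to0$ on both. By (a), boundedness of $\Theta$ cannot be omitted for general $P_0$-functions. By (b), the $P_0$ property cannot be omitted even when the solution is unique and semistable.

## 6. Conclusions

The global and quadratic convergence obtained in [8] can be achieved without Jacobians, line searches or communication between coordinates. For a $P_0$-function with a nonempty bounded solution set, local Lipschitz continuity suffices for global convergence. Semistability and a locally Lipschitz derivative suffice for the quadratic rate.

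We make no claim of practical efficiency and report no numerical experiments. The guide is slow, since sweep $m$ takes nearly $m^{4n^2(n+1)}$ steps, and the differences in (8) presuppose exact function values. The quadratic rate concerns the iterates $x^k$; the guide and its smoothing parameter do not share it. Finding a faster uncoupled guide, and obtaining a fast local rate at nonisolated solutions, are natural next questions.
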